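# A short proof of corrected regret bounds for online distributed NE seeking with time-varying delays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Su et al. recently stated a dynamic regret bound, and a resulting sublinear rate, for distributed Nash equilibrium seeking under unknown time-varying delays. Both statements are false as printed: their algorithm can incur linear regret in a fixed two-player game with delays in {1, 2}. This paper gives a short, self-contained proof of corrected statements, for strongly monotone games with compact convex feasible sets and bounded Lipschitz gradients over strongly connected digraphs. The bound holds once it uses the smallest learning rate instead of the largest and includes a term counting the rounds without feedback. Neither correction can be omitted. Suppose further that delays are bounded, path variations are $\mathcal O(T^\theta)$ with $\theta<1$, and a suitable common learning rate is used. Then the regret is sublinear whenever the number of rounds without feedback is. If players reuse their last direction in such rounds, that condition is unnecessary and the regret is $\mathcal O(T^{(1+\theta)/2})$.

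**KEYWORDS**

noncooperative games; Nash equilibrium; dynamic regret; distributed algorithm; time-varying delays

In an online noncooperative game, networked players try to follow a moving Nash equilibrium (NE) using local feedback and messages from their neighbors. Regret bounds are available for one-step feedback [1-2] and for longer delays [3-4]. Su, Hua, Dong, Lü and Wang [5] consider unknown delays that depend on both the player and the round. In their algorithm, a player averages the gradients that have just arrived and stays put if there are none. Their Theorem 1 bounds the dynamic regret, and their Theorem 2 deduces the rate $\mathcal O(T^{(5+\theta)/6})$. Their argument, which relies on a consensus estimate from Ref. [2], is the only one known to the present author.

Players who stay put update at unequal frequencies, which is a recognized difficulty. Zhou et al. [6] handle asynchronous delays by reusing old gradients. Wang et al. [7] show that unequal frequencies can destabilize gradient play, although the game in their three-player example is not monotone. It turns out that this difficulty also affects Ref. [5]. **Its theorems cannot be proved as printed, and what is proved here is their corrected form.** The contributions are as follows.

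1) The corrected regret bound is proved for the algorithm of Ref. [5], with arbitrary delays and arbitrary nonincreasing, player-dependent learning rates (Theorem 1). Delays and estimation errors enter through a single sum, which is bounded from first principles (Lemma 1).

2) For bounded delays, path variations $\mathcal O(T^\theta)$ and a common polynomial learning rate, the same lemma gives a smaller exponent than the one claimed, plus the number of idle rounds (Theorem 2). With the reuse rule of Ref. [6], that number is bounded.

3) Two counterexamples show that neither correction can be omitted (Section 3).

The techniques are classical. The one-player inequality is Zinkevich's [8], and Duvocelle et al. [9] combine such inequalities with strong monotonicity under biased feedback. The contraction argument follows Refs. [10-11]; see Ref. [12] for inexact gradients. The first counterexample adapts the textbook destabilization of two stable planar systems by switching according to the quadrant [13].

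**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathcal P_X$ is the projection onto $X$, and $\mathrm{col}(\cdot)$ stacks vectors. The all-one vector is $\mathbf 1$, and inequalities between vectors are entrywise. Unless limits are shown, $\sum_t$ runs over $0\le t\le T$ and $\sum_i$ over all players.

## 1 Preliminaries

### 1.1 Graph theory

The players $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a digraph $\mathcal G$ with weights $a_{ij}\ge0$. Here $a_{ij}>0$ exactly when $i$ receives data from $j$. Write $d_i^+=\sum_j a_{ij}$. The graph need not be balanced.

### 1.2 Problem formulation

In round $t\ge0$, player $i$ chooses $x_{i,t}\in\mathcal M_i\subset\mathbb R^q$ and pays $J_{i,t}(x_t)$, where $x_t=\mathrm{col}(x_{1,t},\dots,x_{N,t})\in\mathcal M=\prod_i\mathcal M_i$. Let $F_{i,t}$ be the gradient of $J_{i,t}$ in the player's own variable, and let $F_t=\mathrm{col}(F_{1,t},\dots,F_{N,t})$.

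The feedback from round $k$ has an unknown integer delay $\tau_{i,k}\ge1$. In round $t$, player $i$ receives the feedback from the rounds in $\mathcal T_{i,t}=\{k\ge0:k+\tau_{i,k}-1=t\}$. Put $\tau=\max_{i,\,k\le T}\tau_{i,k}$.

**Assumption 1:** $\mathcal G$ is strongly connected.

**Assumption 2:** For all $i$ and $t$:

1) $\mathcal M_i$ is nonempty, compact and convex, and its points have norm at most $C_M$.
2) $J_{i,t}$ is differentiable, and convex in $x_i$.
3) On $\mathcal M$, $F_{i,t}$ is $L$-Lipschitz and $\|F_{i,t}\|\le L_J$.
4) $\langle F_t(x)-F_t(y),x-y\rangle\ge\mu\|x-y\|^2$ on $\mathcal M$, where $\mu>0$.

The NE $x_t^*$ is then the unique point of $\mathcal M$ satisfying [14]

$$\langle F_t(x_t^*),x-x_t^*\rangle\ge0\qquad\forall x\in\mathcal M.\tag{1}$$

**Definition 1:** The dynamic regret of player $i$ and the two path variations are

$$R_{i,T}=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),$$

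$$\phi_T=\sum_t\|x_{t+1}^*-x_t^*\|,\qquad \vartheta_T=\sum_t\|F_{t+1}(x_t)-F_t(x_t)\|.$$

With $r_t=\|x_t-x_t^*\|$, the gradient bound gives

$$R_{i,T}\le L_J\sum_{t=1}^T r_t.\tag{2}$$

**Remark 1:** This is the setting of Ref. [5], where the uniform bound $L_J$ is introduced inside the proof. On a finite horizon such a bound exists automatically. The variations here include the term $t=0$, which changes them by at most a constant.

## 2 Main results

Player $i$ keeps an estimate $\hat x_{ij,t}$ of $x_{j,t}$ for each $j\ne i$, and $\hat x_{ii,t}=x_{i,t}$. Let $y_{i,t}=(x_{i,t},\hat x_{-i,t})$ be the profile formed by its own decision and its estimates of the others. Let $e_0$ stack the initial errors $\hat x_{ij,0}-x_{j,0}$.

---

**Algorithm 1** Distributed NE seeking with delayed gradients

Start from $x_{i,0}\in\mathcal M_i$ and $\hat x_{ij,0}\in\mathcal M_j$. In round $t=0,1,\dots$, player $i$ takes three steps.

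1: If $\mathcal T_{i,t}\ne\emptyset$, set $g_{i,t}=|\mathcal T_{i,t}|^{-1}\sum_{k\in\mathcal T_{i,t}}F_{i,k}(y_{i,k})$. Otherwise, apply one of two rules, fixed in advance:

- *Skip rule:* $g_{i,t}=0$.
- *Reuse rule:* $g_{i,t}=g_{i,t-1}$, where $g_{i,-1}=0$.

2: Update the decision by

$$x_{i,t+1}=(1-\alpha_{i,t})x_{i,t}+\alpha_{i,t}\mathcal P_{\mathcal M_i}(x_{i,t}-\alpha_{i,t}g_{i,t}).\tag{3}$$

3: For $j\ne i$, update the estimate by

$$\hat x_{ij,t+1}=(1-k_1d_i^+-k_2a_{ij})\hat x_{ij,t}+k_1\sum_{s=1}^N a_{is}\hat x_{sj,t}+k_2a_{ij}x_{j,t}.\tag{4}$$

---

With the skip rule, this is Algorithm 1 of Ref. [5]. The reuse rule comes from Ref. [6]. As in Ref. [5], the parameters satisfy

$$0<k_1,k_2<\frac1{\max_{i,j}a_{ij}+\max_i d_i^+},\qquad 0<\alpha_{i,t+1}\le\alpha_{i,t}<1.\tag{5}$$

Call $(i,t)$ *active* if $g_{i,t}$ is a new or reused average of received gradients, and *idle* if it is the default value $0$. Let $E_T$ count the idle pairs with $t\le T$. At an active pair, the averaged gradients are at most $D$ rounds old, with $D$ as follows.

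- Under the skip rule, $D=\tau-1$, and $E_T$ counts the pairs with $\mathcal T_{i,t}=\emptyset$.
- Under the reuse rule, $D=2(\tau-1)$ and $E_T\le N(\tau-1)$. Indeed, among any $\tau$ consecutive rounds there is an arrival, namely the feedback from the first of them.

By (5), both (3) and (4) are convex combinations. Hence $x_t,y_{i,t}\in\mathcal M$ and $\|g_{i,t}\|\le L_J$. Since projections are nonexpansive, $\|x_{i,t+1}-x_{i,t}\|\le\alpha_{i,t}^2\|g_{i,t}\|$. The total movement therefore satisfies

$$\sum_t\sum_i\|x_{i,t+1}-x_{i,t}\|\le S_T:=L_J\sum_{(i,t)\text{ active},\ t\le T}\alpha_{i,t}^2.\tag{6}$$

This movement controls the effects of both the network and the delays.

**Lemma 1:** Under Assumptions 1 and 2 and condition (5), the gradient error $\varepsilon_t=\sum_i\|g_{i,t}-F_{i,t}(x_t)\|$ satisfies

$$\sum_t\varepsilon_t\le\Psi_T:=L_JE_T+D\big(\sqrt N\vartheta_T+NLS_T\big)+(D+1)\kappa L\big(N\|e_0\|+S_T\big),\tag{7}$$

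where $\kappa$ depends only on the weights $a_{ij}$ and on $k_1,k_2$.

**Proof:** Fix $j$. For $i,s\ne j$, let $(W_j)_{is}\ge0$ be the total coefficient of $\hat x_{sj,t}$ in (4). Row $i$ of $W_j$ sums to $1-(k_1+k_2)a_{ij}$. By Assumption 1, a chain of fewer than $N$ positive entries leads from any row to a row whose sum is below $1$. Thus all row sums of $W_j^N$ are below $1$, and $(I-W_j)^{-1}=\sum_{n\ge0}W_j^n$ exists and is nonnegative. Put $\kappa=\max_j\mathbf 1^\top(I-W_j)^{-1}\mathbf 1$.

By (4), the vector $p_t=(\|\hat x_{ij,t}-x_{j,t}\|)_{i\ne j}$ satisfies

$$p_{t+1}\le W_jp_t+\|x_{j,t+1}-x_{j,t}\|\mathbf 1.\tag{8}$$

Summing over $t$ gives $(I-W_j)\sum_tp_t\le\big(\|e_0\|+\sum_t\|x_{j,t+1}-x_{j,t}\|\big)\mathbf 1$. Multiply by $\mathbf 1^\top(I-W_j)^{-1}$, sum over $j$, and use (6) to obtain

$$\sum_t\sum_i\|y_{i,t}-x_t\|\le\kappa(N\|e_0\|+S_T).\tag{9}$$

An idle pair contributes at most $L_J$ to $\sum_t\varepsilon_t$. At an active pair, $g_{i,t}$ is an average of vectors $F_{i,k}(y_{i,k})$ with $t-D\le k\le t$. Omitting negative indices, the triangle inequality gives

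$$\|g_{i,t}-F_{i,t}(x_t)\|\le L\sum_{k=t-D}^{t}\|y_{i,k}-x_k\|+\sum_{s=t-D}^{t-1}\Big(\|F_{i,s+1}(x_s)-F_{i,s}(x_s)\|+L\|x_{s+1}-x_s\|\Big).$$

Sum over the active pairs. For each player, every $k$ occurs at most $D+1$ times and every $s$ at most $D$ times. Now (6), (9) and the Cauchy–Schwarz inequality over players give (7). $\square$

**Theorem 1:** Under Assumptions 1 and 2 and condition (5), for either rule, arbitrary delays and every $T\ge1$,

$$R_{i,T}\le L_J\sqrt{\frac T\mu\left(\frac{2NC_M^2+2C_M\sqrt N\phi_T}{\alpha_{\min,T}^2}+\frac{L_J^2}2\sum_t\sum_j\alpha_{j,t}+2C_M\Psi_T\right)},\tag{10}$$

where $\alpha_{\min,T}=\min_j\alpha_{j,T}$.

**Proof:** Let $r_{i,t}=\|x_{i,t}-x_{i,t}^*\|\le2C_M$. Convexity of $\|\cdot\|^2$ and nonexpansiveness of the projection in (3) give

$$\begin{aligned}\|x_{i,t+1}-x_{i,t}^*\|^2&\le(1-\alpha_{i,t})r_{i,t}^2+\alpha_{i,t}\|x_{i,t}-x_{i,t}^*-\alpha_{i,t}g_{i,t}\|^2\\&\le r_{i,t}^2-2\alpha_{i,t}^2\langle g_{i,t},x_{i,t}-x_{i,t}^*\rangle+\alpha_{i,t}^3L_J^2.\end{aligned}$$

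Distances in $\mathcal M_i$ are at most $2C_M$, so the left side is at least $r_{i,t+1}^2-4C_M\|x_{i,t+1}^*-x_{i,t}^*\|$. Hence

$$\langle g_{i,t},x_{i,t}-x_{i,t}^*\rangle\le\frac{r_{i,t}^2-r_{i,t+1}^2}{2\alpha_{i,t}^2}+\frac{2C_M\|x_{i,t+1}^*-x_{i,t}^*\|}{\alpha_{i,t}^2}+\frac{L_J^2}2\alpha_{i,t}.\tag{11}$$

If $0\le c_t\le c$ and $w_t>0$ is nondecreasing, summation by parts gives

$$\sum_{t=m}^Tw_t(c_t-c_{t+1})\le c\,w_m+c\sum_{t=m+1}^T(w_t-w_{t-1})=c\,w_T.\tag{12}$$

Thus the first term on the right of (11) sums over $t$ to at most $2C_M^2/\alpha_{\min,T}^2$. Next, strong monotonicity and (1) give

$$\mu r_t^2\le\langle F_t(x_t),x_t-x_t^*\rangle\le\sum_i\langle g_{i,t},x_{i,t}-x_{i,t}^*\rangle+2C_M\varepsilon_t.$$

Sum over $t$, and insert (11), Lemma 1 and $\sum_t\sum_i\|x_{i,t+1}^*-x_{i,t}^*\|\le\sqrt N\phi_T$. This bounds $\mu\sum_tr_t^2$ by the expression in parentheses in (10). Finally, (2) gives $R_{i,T}\le L_J(T\sum_tr_t^2)^{1/2}$. $\square$

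**Remark 2:** Under the skip rule, (10) is the bound of Theorem 1 of Ref. [5] with two corrections: $\alpha_{\min,T}$ replaces $\alpha_{\max,T}=\max_j\alpha_{j,T}$, and the term $2C_ML_JE_T$ is added. The terms in $\phi_T$ and $\vartheta_T$ have the same constants as there. For fixed game constants, network and $\tau$, the remaining terms have the same order in both bounds, namely $\|e_0\|+\sum_t\alpha_{\max,t}$.

The telescoping and the last step also appear in Ref. [5]. That argument, however, compares each update with a projected gradient step taken at the NE. It carries four error terms, needs squared errors as well as errors, and imports a pointwise geometric consensus estimate. Above, the update is compared with the NE itself, so the error occurs once and linearly. Only its total is needed, and one matrix inversion supplies the network part of that total.

Lemma 1 also yields the rate directly.

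**Theorem 2:** Let Assumptions 1 and 2 and condition (5) hold, and let the delays be bounded uniformly in time. Suppose that $\phi_T,\vartheta_T=\mathcal O(T^\theta)$ with $0\le\theta<1$, and that $\alpha_{i,t}=\alpha_t=\Theta(t^{-\delta})$ with $0<\delta<(1-\theta)/2$. Then

$$R_{i,T}=\mathcal O\big(T^{\theta+2\delta}+T^{1-2\delta}+E_T\big).\tag{13}$$

In particular, the regret is sublinear under the reuse rule, and it is sublinear under the skip rule if $E_T=o(T)$. The choice $\delta=(1-\theta)/3$ gives $\mathcal O(T^{(2+\theta)/3}+E_T)$, and $\delta=(1-\theta)/4$ gives $\mathcal O(T^{(1+\theta)/2}+E_T)$.

**Proof:** Choose $m$ with $\alpha_m\le\mu/(NL^2)$, and let $t\ge m$. By (1), the map $x\mapsto\mathcal P_{\mathcal M}(x-\alpha_tF_t(x))$ fixes $x_t^*$. Since $F_t$ is $\sqrt NL$-Lipschitz, expanding the square bounds the Lipschitz constant of this map on $\mathcal M$ by

$$(1-2\mu\alpha_t+NL^2\alpha_t^2)^{1/2}\le1-\mu\alpha_t/2.$$

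Therefore (3) and the triangle inequality give

$$r_{t+1}\le(1-\mu\alpha_t^2/2)\,r_t+\alpha_t^2\varepsilon_t+\|x_{t+1}^*-x_t^*\|.$$

Divide by $\alpha_t^2$ and sum, using (12) and Lemma 1:

$$\frac\mu2\sum_{t=m}^Tr_t\le\frac{2C_M\sqrt N+\phi_T}{\alpha_T^2}+\Psi_T.$$

Here $\Psi_T=\mathcal O(T^\theta+T^{1-2\delta}+E_T)$, and the rounds before $m$ contribute a constant to (2). This proves (13). $\square$

**Remark 3:** Theorem 2 of Ref. [5] writes $\alpha_t=\mathcal O(t^{-\delta})$, but its proof uses the two-sided estimate and treats $\tau$ as a constant. It claims $\mathcal O(T^{(5+\theta)/6})$ for $\delta=(1-\theta)/3$. Since $(2+\theta)/3<(5+\theta)/6$, this rate holds for all bounded delays under the reuse rule. Under the original skip rule, it holds whenever $E_T=\mathcal O(T^{(5+\theta)/6})$.

The last condition is met when the delays themselves have path variation $\mathcal O(T^\theta)$, because

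$$E_T\le\sum_i\Big(\tau_{i,0}-1+\sum_{k=0}^{T-1}\max\{\tau_{i,k+1}-\tau_{i,k},0\}\Big).$$

To see this, let $b_k=k+\tau_{i,k}-1$ be the arrival times of player $i$, so that $b_T\ge T$. A round $t\le T$ without feedback either precedes $b_0$ or satisfies $b_k<t<b_{k+1}$ for some $k<T$. Counting these rounds gives the bound. In particular, $E_T$ is bounded for constant heterogeneous delays and for the staircase delays simulated in Ref. [5].

## 3 Counterexamples

Both examples use the skip rule, $N=2$, $\mathcal M_i=[-1,1]$, $a_{12}=a_{21}=1$, $a_{11}=a_{22}=0$, $k_1=k_2=1/4$, and exact initial estimates. The games are time-invariant, so $\phi_T=\vartheta_T=0$.

For the first example, write $x=(u,v)$ and take

$$J_1=\tfrac\mu2u^2+uv,\qquad J_2=\tfrac\mu2v^2-uv,\qquad\mu=\tfrac1{100},\qquad x_0=(\tfrac12,0).$$

Then $F(x)=(\mu u+v,\ \mu v-u)$, Assumption 2 holds, and the NE is $0$. Moreover, $R_{1,T}+R_{2,T}=\frac\mu2\sum_{t=1}^T\|x_t\|^2$.

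**Proposition 1:** In this game, let $0<\delta<1/2$ and $\alpha_{i,t}=\alpha_t=(t+t_0)^{-\delta}$, with $t_0$ sufficiently large. There are delays in $\{1,2\}$ such that $R_{1,T}+R_{2,T}\ge\lfloor T/2\rfloor/1000$ for every $T$.

**Proof:** At each even $t$, set $\tau_{1,t}=2$ if $u_tv_t\ge0$, and set $\tau_{2,t}=2$ otherwise. All other delays equal $1$. The algorithm is deterministic, so this sequence can be fixed before play begins.

Over rounds $t$ and $t+1$, the delayed player takes one step and the other player takes two. The step counts $n_1,n_2$ thus satisfy $n_1+n_2=3$ and $(n_2-n_1)uv=|uv|$ at $x=x_t$. Define

$$h(x)=(-n_1v,\ n_2u)-\mu(n_1u,\ n_2v),\qquad V(x)=(u^2+v^2)^2+uv(u^2-v^2).$$

In polar coordinates, $V=r^4(1+\frac14\sin4\varphi)$. Hence $\frac34r^4\le V\le\frac54r^4$ and $\|\nabla V\|\le6r^3$. Using $r^2\ge2|uv|$,

$$\begin{aligned}\langle\nabla V,h\rangle&\ge4r^2|uv|+n_2u^4+n_1v^4-9u^2v^2-12\mu r^4\\&\ge r^4-3u^2v^2-12\mu r^4\ \ge\ r^4/8.\end{aligned}\tag{14}$$

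Below, $o(1)$ denotes a quantity that tends to $0$ as $t_0\to\infty$, uniformly in $t$. Each coordinate moves by at most $2\alpha_0^2$ per round, so (8) bounds every estimation error by $2\kappa\alpha_0^2$. Also, $\alpha_{t+1}/\alpha_t=1+o(1)$.

Suppose that $t$ is even and $\|x_t\|\le3/4$. For large $t_0$, the projections in rounds $t$ and $t+1$ have no effect. Every gradient used in these rounds is within $o(1)$ of the corresponding component of $F(x_t)$. Thus $x_{t+2}=x_t+\alpha_t^2(h(x_t)+o(1))$, and Taylor's formula with (14) gives

$$V(x_{t+2})\ge V(x_t)+\alpha_t^2\big(\|x_t\|^4/8-o(1)\big).\tag{15}$$

For large $t_0$, induction now shows that $V(x_t)\ge V(x_0)=1/16$ at every even $t$.

- If $1/16\le V(x_t)\le1/8$, then $1/20\le\|x_t\|^4\le1/6<(3/4)^4$. So (15) gives $V(x_{t+2})\ge V(x_t)$.
- If $V(x_t)>1/8$, then $V(x_{t+2})\ge1/8-o(1)\ge1/16$, since $V$ is Lipschitz on $\mathcal M$.

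Therefore $\|x_t\|^2\ge20^{-1/2}>1/5$ at every even $t$, and the regret bound follows. $\square$

For these data, Theorems 1 and 2 of Ref. [5] both assert $R_{i,T}=o(T)$, so both fail. The gap is in Eq. (13) of that paper, which applies strong monotonicity to a sum that omits the gradients of idle players.

If only the first $n$ even rounds are delayed, then $E_T=n$ and $R_{1,T}+R_{2,T}\ge n/1000$ for $T\ge2n$. The linear dependence on $E_T$ in Theorem 2 is therefore best possible for a bound that is uniform over delay sequences.

For the second example, take $J_i=x_i^2/2$ and $x_0=(1,1)$, with all delays equal to $1$, so that $E_T=0$. Let $\alpha_{1,t}=(t+2)^{-1/3}$ and $\alpha_{2,t}=(t+2)^{-1}$. Then (3) gives

$$x_{2,t}=\prod_{n=2}^{t+1}(1-n^{-2})\ge\tfrac12,$$

so $R_{2,T}\ge T/8$. The bound with $\alpha_{\max,T}$ would be $\mathcal O(T^{5/6})$. Hence $\alpha_{\min,T}$ cannot be replaced by $\alpha_{\max,T}$ in (10).

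## 4 Conclusions

Under the assumptions of Ref. [5], the corrected regret bound follows from a one-player inequality and one estimate of the total gradient error. The printed bound fails because it ignores slow and idle players. With bounded delays, path variations $\mathcal O(T^\theta)$ for some $\theta<1$, and a suitable common learning rate, the original algorithm has sublinear regret if idle rounds have density zero. Otherwise its regret can be linear. Reusing the last direction removes the condition on idle rounds.
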